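# WHEN IS THE VISCOSITY STEP NEEDED? INVERSE STRONGLY ACCRETIVE OPERATORS AND WEAKLY CONTINUOUS DUALITY MAPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a uniformly convex, 2-uniformly smooth Banach space with a weakly continuous duality map whose gauge is not linear, for instance $\ell_p$ with $2<p<\infty$. We prove that every nonconstant inverse strongly accretive operator on a nonexpansive retract of $E$ is proper on bounded sets. Consequently, for a consistent system containing a nonconstant operator, the algorithm of Sow, Sene, Ndiaye, El Yekheir and Djitte converges strongly even when its viscosity step is deleted. For a nonconstant operator, the weakly convergent iteration of Aoyama, Iiduka and Takahashi also converges strongly in these spaces. Examples in $\ell_p$ show that strong convergence can fail if $p\le2$, if the operator is constant, or if the retract is replaced by the unit ball.

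Keywords and phrases: System of variational inequalities, inverse strongly accretive operator, weakly continuous duality map, nonexpansive retract, strong convergence

2010 Mathematics Subject Classification: 47H06, 47H09, 47J25, 46B20

## 1. INTRODUCTION

Throughout, $E$ is an infinite-dimensional real Banach space that is uniformly convex and uniformly smooth. A *gauge* is a continuous, strictly increasing, unbounded function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Its duality map $J_\varphi:E\to E^*$ is determined by
$$\langle x,J_\varphi x\rangle=\|x\|\varphi(\|x\|),\qquad \|J_\varphi x\|=\varphi(\|x\|).$$
We write $J_q$ when $\varphi(t)=t^{q-1}$, and $J=J_2$. These maps are uniformly continuous on bounded sets. We call $J_\varphi$ *weakly continuous* if $x_n\rightharpoonup x$ implies $J_\varphi x_n\rightharpoonup J_\varphi x$. The space is *2-uniformly smooth* if, for some $d_2>0$,
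$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+d_2\|y\|^2\qquad(x,y\in E).\tag{1}$$

Let $C\subset E$ be nonempty, closed and convex. It is a *nonexpansive retract* if there is a nonexpansive map $Q:E\to C$ that fixes $C$ pointwise. A retraction $Q$ onto $C$ is sunny and nonexpansive exactly when [3]
$$\langle x-Qx,J(y-Qx)\rangle\le0\qquad(x\in E,\ y\in C).\tag{2}$$
An operator $A:C\to E$ is *$a$-inverse strongly accretive of order $q>1$*, where $a>0$, if
$$\langle Ax-Ay,J_q(x-y)\rangle\ge a\|Ax-Ay\|^q\qquad(x,y\in C).\tag{3}$$
The order is $2$ unless stated otherwise. We put
$$VI(C,A)=\{x^*\in C:\langle Ax^*,J(x-x^*)\rangle\ge0\text{ for all }x\in C\}.$$
A map $T:C\to C$ is a *$\kappa$-strict pseudocontraction* if $I-T$ is $\kappa$-inverse strongly accretive. It is *$k$-demicontractive*, where $0\le k<1$, if
$$\langle x-Tx,J(x-x^*)\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2\qquad(x\in C,\ x^*\in Fix(T)).$$

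The basic convergence result for $VI(C,A)$ is the following.

**Theorem 1** (Aoyama, Iiduka and Takahashi [1]). *Suppose that $E$ is 2-uniformly smooth, $Q$ is a sunny nonexpansive retraction onto $C$, $A$ is $a$-inverse strongly accretive and $VI(C,A)\ne\emptyset$. Let $(\gamma_n)$ stay in a compact subset of $(0,1)$ and $(\beta_n)$ in a compact subset of $(0,2a/d_2]$. Then*
$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)Q(x_n-\beta_nAx_n)\tag{4}$$
*converges weakly to a point of $VI(C,A)$.*

Mann's iteration for strict pseudocontractions is likewise known to converge weakly in these spaces [18, 14]. In $\ell_2$ such conclusions cannot be strengthened, by the example of Genel and Lindenstrauss [7]. The usual ways to obtain norm convergence are to assume compactness [12], to assume uniform accretivity (see [10]), or to modify the iteration (see [15]).

Sow, Sene, Ndiaye, El Yekheir and Djitte [16] take the last route. Given inverse strongly accretive $A_1,\dots,A_m$, a demicontractive $T$ and a contraction $f$, they look for a point of $\Gamma=Fix(T)\cap\bigcap_iVI(C,A_i)$ by means of
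$$\begin{cases}z_n=(1-\theta_n)x_n+\theta_nTx_n,\\ y_n=\lambda_0z_n+\sum_{i=1}^m\lambda_iQ(z_n-\beta_iA_iz_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{5}$$
(The two weights in the first line are interchanged in the algorithm displayed in [16]. We follow the form used in its estimates.) Their strong convergence theorem assumes that $\alpha_n\to0$, that $\sum\alpha_n=\infty$, that $I-T$ is demiclosed at $0$, and that some $J_\varphi$ is weakly continuous.

Thus [16] combines a weakly continuous duality map, a retract as constraint set, and inverse strong accretivity. We ask whether the viscosity step is still needed for strong convergence once all three are present. It is not, provided that the gauge is not linear and one operator is not constant. The reason is a compactness property hidden in these hypotheses. Say that $A$ is *proper on bounded sets* if every bounded sequence $(x_n)$ in $C$ for which $(Ax_n)$ converges in norm has a norm convergent subsequence.

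Our results compare with the earlier ones as follows. In (i) and (ii), $E$ is 2-uniformly smooth and has a weakly continuous duality map with nonlinear gauge.

- (i) Every nonconstant inverse strongly accretive operator on a nonexpansive retract is proper on bounded sets (Theorem 4).
- (ii) If $\Gamma\neq\emptyset$ and some $A_i$ is nonconstant, then (5) converges strongly for every summable $(\alpha_n)$, including $\alpha_n\equiv0$. Demiclosedness of $I-T$ is weakened to closedness (Theorem 5). Weak convergence becomes strong convergence in Theorem 1 for nonconstant $A$, and in Mann's iteration for strict pseudocontractions of a nonexpansive retract (Corollaries 6 and 7).
- (iii) In $\ell_p$, none of the conditions "$p>2$", "nonconstant" and "retract" can be dropped (Theorem 9). For nonexpansive maps of $\ell_p$ with a fixed point whose displacement satisfies (3) with $q\ge2$, the averaged iterates always converge in norm if and only if $q<p$ (Corollary 10).

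The spaces in (i) and (ii) include $\ell_p$ and $(\sum_n\ell_2^n)_{\ell_p}$ for $2<p<\infty$, together with their closed subspaces. We do not decide what happens for a linear gauge in spaces other than $\ell_2$.

The closest structural results are those of Beauzamy and Maurey [2] and Davis and Enflo [6], which relate contractive subsets of $\ell_p$ to half-spaces involving at most two coordinates. Lemma 4 is a local version of that idea. We apply it to approximate solutions escaping weakly to infinity, so that no description of the retracts of $E$ is required. A different rigidity phenomenon, for locally compact accretive maps, is studied in [19].

## 2. PRELIMINARY

We first collect known facts.

**Lemma 1.**

(a) [1] *Let $E$ satisfy (1), let $Q$ be a sunny nonexpansive retraction onto $C$, and let $A$ be $a$-inverse strongly accretive. For $0<\beta\le2a/d_2$, the maps $I-\beta A$ and $Q(I-\beta A)$ are nonexpansive, and the fixed point set of the latter is $VI(C,A)$.*

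(b) [17, 5] *For each ball of $E$ there is a continuous, strictly increasing $g$ with $g(0)=0$ such that*
$$\Big\|\sum_{i=0}^m\lambda_iu_i\Big\|^2\le\sum_{i=0}^m\lambda_i\|u_i\|^2-\lambda_0\lambda_l\,g(\|u_0-u_l\|)\qquad(1\le l\le m)$$
*for all convex combinations of points of that ball.*

(c) [17] *In $\ell_p$, with $r=\max\{p,2\}$, there is $c>0$ such that $\|u+v\|^r\ge\|u\|^r+r\langle v,J_ru\rangle+c\|v\|^r$.*

(d) [4, 13] *A nonempty countable intersection of nonexpansive retracts of $E$ is the fixed point set of a convex combination of the retractions with positive weights. Hence it is a sunny nonexpansive retract.*

The next lemma is essentially known. It rests on the identity of Lim and Xu [11]; compare property $(m_p)$ in [9].

**Lemma 2.** *If $J_\varphi$ is weakly continuous, then $\varphi(t)=ct^{p-1}$ for some $c>0$ and $p>1$. If (1) holds, then $p\ge2$. Moreover, for $u\in E$ and $z_n\rightharpoonup0$,*
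$$\|J_p(u+z_n)-J_pu-J_pz_n\|\to0.\tag{6}$$

*Proof.* Let $\Phi(t)=\int_0^t\varphi$. Weak continuity gives
$$\Phi(\|u+z_n\|)-\Phi(\|z_n\|)=\int_0^1\langle u,J_\varphi(tu+z_n)\rangle\,dt\to\Phi(\|u\|).\tag{7}$$
Take unit vectors $u$ and $k_n\rightharpoonup0$. Then $\Phi^{-1}(\Phi(s)+\Phi(t))=\lim\|su+tk_n\|$ is positively homogeneous in $(s,t)$. Hence, for each $\lambda>0$, the increasing function $\Phi(\lambda\Phi^{-1}(\cdot))$ is additive, and so linear. It follows that $\Phi/\Phi(1)$ is multiplicative, and therefore equals $t^p$ with $p>1$. Under (1) we get $(1+t^p)^{2/p}\le1+d_2t^2$, which forces $p\ge2$.

To prove (6), test it against unit vectors $w_n$. After passing to a subsequence, $w_n=w+w_n'$ with $w_n'\rightharpoonup0$. The contribution of $w$ tends to $0$ by weak continuity, and $\langle w_n',J_pu\rangle\to0$. By (7), the functions
$$g_n(t)=\|u+z_n+tw_n'\|^p-\|z_n+tw_n'\|^p$$
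converge pointwise to the constant $\|u\|^p$. Their derivatives are equicontinuous on $[0,1]$. Hence $g_n'(0)=p\langle w_n',J_p(u+z_n)-J_pz_n\rangle\to0$. $\square$

We call $p$ the *exponent* of $E$. For a 2-uniformly smooth space, the gauge is nonlinear exactly when $p>2$.

Say that a Lipschitz operator $A:C\to E$ satisfies *condition* (P) if, for every bounded $D\subset C$ and every $\varepsilon>0$,
$$\inf\{\langle Au-Av,J_p(u-v)\rangle:\ u,v\in D,\ \|Au-Av\|\ge\varepsilon\}>0.$$

**Lemma 3.** *Condition* (P) *holds if $A$ is inverse strongly accretive of some order, or if $I-A$ is nonexpansive.*

*Proof.* In both cases $A$ is Lipschitz. So for the pairs in question, $\|u-v\|$ is bounded above and away from $0$, and the choice of gauge does not matter. The first case is then immediate from (3).

In the second case put $h=u-v$ and $h'=h-(Au-Av)$. Then $\|h'\|\le\|h\|$ and $\|h-h'\|\ge\varepsilon$. Uniform convexity gives $\|h+h'\|\le(2-\eta)\|h\|$, with $\eta>0$ depending only on $D$ and $\varepsilon$. Thus
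$$\langle h-h',Jh\rangle=2\|h\|^2-\langle h+h',Jh\rangle\ge\eta\|h\|^2.\qquad\square$$

Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. In $\ell_p^N$ the map $J_p$ acts by applying $\psi$ to each coordinate.

**Lemma 4.** *Let $p\ne2$, and let $Z\subset[0,1]^N$ be a closed set containing $0,e_1,\dots,e_N$. Suppose that for every $y\in[0,1]^N\setminus Z$ there is $w\in\mathbb R^N$ with*
$$\langle w,J_p(y-z)\rangle>0\quad\text{for all }z\in Z.\tag{8}$$
*Then $[0,\frac12]^N\subset Z$.*

*Proof.* If $y$ lies strictly between $z_1,z_2\in Z$, then $J_p(y-z_1)$ and $J_p(y-z_2)$ have opposite directions, and (8) is impossible. So $Z$ is convex and contains the simplex $\Delta=\operatorname{conv}\{0,e_1,\dots,e_N\}$. Fix an interior point $z^0$ of $\Delta$, and let $\gamma$ be the Minkowski functional of $Z-z^0$.

Suppose that the conclusion fails. The set $(0,\frac12)^N\setminus Z$ is then open and nonempty, so it contains a point $y$ such that $\gamma$ is differentiable at $y-z^0$. Let $L(h)=\sum c_ih_i$ be the derivative, and let $z$ be the point where $[z^0,y]$ meets $\partial Z$. By homogeneity, $L$ is also the derivative of $\gamma$ at $z-z^0$. Therefore
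$$L(y)>\max_ZL,\qquad\text{and}\qquad z-th\in Z\ \text{ for small }t>0\text{ whenever }L(h)>0.$$

Apply (8) at points of $(z,y]$ tending to $z$, and normalize. In the limit we obtain $w\ne0$ with $\langle w,J_p(z-z')\rangle\ge0$ for all $z'\in Z$. Hence $\langle w,J_ph\rangle\ge0$ whenever $L(h)\ge0$. In particular,
$$\langle w,J_ph\rangle=0\qquad(h\in\ker L).$$
Taking $h=e_i$ shows that $w_i=0$ when $c_i=0$. Taking $h=e_i/c_i-e_l/c_l$ shows that $w_i/\psi(c_i)$ has the same value $\beta$ for all $i$ with $c_i\neq0$, and $\beta\ne0$ because $w\ne0$. If three coefficients $c_i,c_l,c_m$ were nonzero, the vector $h=e_i/c_i+e_l/c_l-2e_m/c_m$ would give $\beta(2-2^{p-1})=0$. This is false since $p\neq2$.

So $L$ depends on at most two coordinates. Replacing all other coordinates of $y$ by $0$ produces a point $y'\in\Delta\subset Z$ with $L(y')=L(y)$, a contradiction. $\square$

## 3. STRONG CONVERGENCE THEOREMS

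The first theorem says that a loss of compactness at one scale reproduces itself at every scale.

**Theorem 2.** *Let $E$ have a weakly continuous duality map, with exponent $p\ne2$. Let $C$ be a nonexpansive retract of $E$, and let $A:C\to E$ satisfy* (P). *Suppose that $x_n\in C$, $x_n\rightharpoonup x$ and $Ax_n\to b$, but $x_n\not\to x$. Then for every $R>0$ there are $z_n\in C$ such that*
$$z_n\rightharpoonup x,\qquad\|z_n-x\|\to R,\qquad Az_n\to b.\tag{9}$$

*Proof.* Let $Q$ be a nonexpansive retraction onto $C$. Since $J_p(x-x_n)\rightharpoonup0$ and $(Ax_n)$ converges in norm, we have $\langle Ax-Ax_n,J_p(x-x_n)\rangle\to0$. So $Ax=b$ by (P). Passing to a subsequence, assume that $\|x_n-x\|\to\delta>0$, and put $k_n=(x_n-x)/\delta$. Fix $N$ with $\delta N^{1/p}\ge2R$.

**Step 1.** Because $J_p$ is uniformly continuous on bounded sets, the convergence in (6) with $z_n=tk_n$ is uniform for $|t|\le1$ and for $u$ in a compact set. Also $k_n\rightharpoonup0$ and $J_pk_n\rightharpoonup0$. For each $n$ we can therefore choose indices $n\le m_1<\dots<m_N$, one after another, so that the vectors $k_i^n=k_{m_i}$ satisfy
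$$\Big\|J_p\Big(\sum_iy_ik_i^n\Big)-\sum_i\psi(y_i)J_pk_i^n\Big\|\le\frac1n,\qquad|\langle k_i^n,J_pk_l^n\rangle|\le\frac1n\tag{10}$$
for all $y\in[-1,1]^N$ and $i\ne l$. Put $\xi_n(y)=x+\delta\sum_iy_ik_i^n$. Then $\xi_n(y)\rightharpoonup x$, and (10) gives $\|\xi_n(y)-x\|\to\delta\|y\|_p$.

**Step 2.** Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $Z$ be the set of $y\in[0,1]^N$ for which
$$\lim_{\mathcal U}\|\xi_n(y)-Q\xi_n(y)\|=0\quad\text{and}\quad\lim_{\mathcal U}\|AQ\xi_n(y)-b\|=0.\tag{11}$$
Both limits are Lipschitz functions of $y$, so $Z$ is closed. It contains $0$, and it contains each $e_i$ because $\xi_n(e_i)=x_{m_i}$.

Let $y\in[0,1]^N\setminus Z$. If the first limit in (11) is positive, put $b_n=\xi_n(y)-Q\xi_n(y)$. Otherwise put $b_n=AQ\xi_n(y)-b$. In both cases $\lim_{\mathcal U}\|b_n\|>0$. Define $w_i=\lim_{\mathcal U}\langle b_n,J_pk_i^n\rangle$. For $z\in Z$, (10) gives
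$$\delta^{p-1}\langle w,J_p(y-z)\rangle=\lim_{\mathcal U}\langle b_n,J_p(\xi_n(y)-\xi_n(z))\rangle.$$
In the first case, the right side equals
$$\lim_{\mathcal U}\langle(I-Q)\xi_n(y)-(I-Q)\xi_n(z),\,J_p(\xi_n(y)-\xi_n(z))\rangle,$$
which is positive because $I-Q$ satisfies (P). In the second case it equals
$$\lim_{\mathcal U}\langle AQ\xi_n(y)-AQ\xi_n(z),\,J_p(Q\xi_n(y)-Q\xi_n(z))\rangle,$$
which is positive because $A$ satisfies (P). Thus (8) holds, and Lemma 4 gives $[0,\frac12]^N\subset Z$.

**Step 3.** Choose $y\in[0,\frac12]^N$ with $\delta\|y\|_p=R$. By (11), a subsequence of $(Q\xi_n(y))$ satisfies (9). $\square$

For a nonexpansive map $S$ we write $S_\lambda=(1-\lambda)I+\lambda S$.

**Corollary 3.** *Let $E$ and $C$ be as in Theorem 2. If $C$ is bounded, then it is compact. If $S:C\to C$ is nonexpansive, has a fixed point, and $\{x\in C:\|x-Sx\|\le\varepsilon\}$ is bounded for some $\varepsilon>0$, then $(S_\lambda^nx_0)$ converges in norm for all $x_0\in C$ and $0<\lambda<1$.*

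*Proof.* For the first claim, apply Theorem 2 with $A=0$. For the second, the iterates $x_n$ are bounded, and $x_n-Sx_n\to0$ by Lemma 1(b). For $A=I-S$, $b=0$ and large $R$, (9) is impossible. Hence a weakly convergent subsequence of $(x_n)$ converges in norm, necessarily to a fixed point $x$. Since $\|x_n-x\|$ is nonincreasing, $x_n\to x$. $\square$

For $\ell_p$ itself, the first claim can be read from the description of contractive sets in [6]. We now prove the main compactness result.

**Theorem 4.** *Let $E$ have a weakly continuous duality map, with exponent $p\ne2$, and let $C$ be a nonexpansive retract of $E$. If $A:C\to E$ is nonconstant and inverse strongly accretive of order $q<p$, then $A$ is proper on bounded sets. In particular, this holds for $q=2$ whenever $E$ is 2-uniformly smooth and the gauge is not linear.*

*Proof.* Otherwise, reflexivity provides a sequence as in Theorem 2. Fix $u\in C$ and $R>\|u-x\|$, and take $(z_n)$ as in (9). Since $J_ph=\|h\|^{p-q}J_qh$, inequality (3) gives
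$$a\|u-z_n\|^{p-q}\|Au-Az_n\|^q\le\langle Au-Az_n,J_p(u-z_n)\rangle.$$
We pass to the limit, using the weak continuity of $J_p$:
$$a\,(R-\|u-x\|)^{p-q}\,\|Au-b\|^q\le\langle Au-b,J_p(u-x)\rangle.\tag{12}$$
The right side does not depend on $R$. Letting $R\to\infty$ gives $Au=b$. As $u$ was arbitrary, $A$ is constant, a contradiction. $\square$

**For the rest of this section, $E$ is 2-uniformly smooth and has a weakly continuous duality map with nonlinear gauge.** Thus $p>2$.

**Lemma 5.** *Let $Q$ be a sunny nonexpansive retraction onto $C$, and let $A$ be nonconstant and inverse strongly accretive, with $VI(C,A)\ne\emptyset$. If $(z_n)\subset C$ is bounded, $\inf\beta_n>0$ and $z_n-Q(z_n-\beta_nAz_n)\to0$, then $(z_n)$ has a norm convergent subsequence.*

*Proof.* Let $x^*\in VI(C,A)$ and $w_n=Q(z_n-\beta_nAz_n)$. By (2) and the definition of $VI(C,A)$,
$$\beta_n\langle Az_n-Ax^*,J(w_n-x^*)\rangle\le\langle z_n-w_n,J(w_n-x^*)\rangle\to0.$$
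By uniform continuity of $J$, we get $\limsup\langle Az_n-Ax^*,J(z_n-x^*)\rangle\le0$. So $Az_n\to Ax^*$ by (3), and Theorem 4 applies. $\square$

Say that $I-T$ is *closed at $0$* if $u_n\to u$ and $u_n-Tu_n\to0$ imply $u=Tu$. This holds when $T$ is continuous, and also when $I-T$ is demiclosed at $0$.

**Theorem 5.** *Let $Q$ be a sunny nonexpansive retraction onto $C$. Let $A_i:C\to E$, $1\le i\le m$, be $a_i$-inverse strongly accretive and not all constant. Let $T:C\to C$ be $k$-demicontractive with $I-T$ closed at $0$, let $f:C\to C$ be a contraction, and suppose that $\Gamma\ne\emptyset$. Assume that:*

(a) *$\lambda_0,\dots,\lambda_m$ are positive with sum $1$, and $0<\beta_i\le2a_i/d_2$;*

(b) *$(\theta_n)$ stays in a compact subset of $(0,\min\{1,(1-k)/d_2\})$;*

(c) *$\alpha_n\in[0,1]$ and $\sum\alpha_n<\infty$.*

*Then the sequence (5) converges strongly to a point of $\Gamma$.*

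*Proof.* Put $U_i=Q(I-\beta_iA_i)$ and let $x^*\in\Gamma$. By (1), (b) and Lemma 1(a), there is $c>0$ such that
$$\|y_n-x^*\|^2\le\|z_n-x^*\|^2\le\|x_n-x^*\|^2-c\|x_n-Tx_n\|^2.$$
If $\rho<1$ is the Lipschitz constant of $f$, it follows that
$$\|x_{n+1}-x^*\|\le\max\Big\{\|x_n-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\rho}\Big\}.$$
So all the sequences are bounded. Lemma 1(b) now gives a constant $B$ such that, for each $i$,
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c\|x_n-Tx_n\|^2-\lambda_0\lambda_i\,g(\|z_n-U_iz_n\|)+B\alpha_n.$$
By (c), $\lim\|x_n-x^*\|$ exists for every $x^*\in\Gamma$. Summing over $n$ also shows that $x_n-Tx_n\to0$ and $z_n-U_iz_n\to0$. In particular, $z_n-x_n\to0$.

Apply Lemma 5 to a nonconstant $A_i$. It yields a subsequence along which $z_n$, and hence $x_n$, converges in norm to some $x$. Then $U_ix=x$ for every $i$, and $Tx=x$ by closedness. Thus $x\in\Gamma$. The limit of $\|x_n-x\|$ exists, so it is $0$. $\square$

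**Corollary 6.** *Under the hypotheses of Theorem 1, if $A$ is nonconstant, then (4) converges strongly.*

*Proof.* By Lemma 1(a) and (b), $\|x_n-x^*\|$ is nonincreasing for every $x^*\in VI(C,A)$, and $x_n-Q(x_n-\beta_nAx_n)\to0$. By Lemma 5 there is a subsequence along which $x_n\to x$ and $\beta_n\to\beta>0$. Then $x=Q(x-\beta Ax)$, so $x\in VI(C,A)$ and $x_n\to x$. $\square$

**Corollary 7.** *Let $C$ be a nonexpansive retract of $E$, and let $T:C\to C$ be a $\kappa$-strict pseudocontraction with a fixed point. If $0\le\theta_n\le\min\{1,2\kappa/d_2\}$ and $\sum\theta_n(2\kappa-d_2\theta_n)=\infty$, then $x_{n+1}=(1-\theta_n)x_n+\theta_nTx_n$ converges strongly to a fixed point of $T$.*

*Proof.* If $I-T$ is constant, then $T=I$ and there is nothing to prove. Otherwise, for $x^*\in Fix(T)$, inequality (1) gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\theta_n(2\kappa-d_2\theta_n)\|x_n-Tx_n\|^2.$$
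Hence $\liminf\|x_n-Tx_n\|=0$. By Theorem 4 a subsequence converges to a fixed point, and then so does the whole sequence. $\square$

For affine operators the conclusion is much stronger.

**Proposition 8.** *Let $C$ be an infinite-dimensional convex set, and let $A:C\to E$ be affine, nonconstant and $a$-inverse strongly accretive. Then $\|Ax-Ay\|\ge c\|x-y\|$ for some $c>0$, so $A$ is strongly accretive. In particular, if $Q$ is a nonexpansive retraction onto $C$ and $0<\beta<2a/d_2$, then $Q(I-\beta A)$ is a strict contraction.*

*Proof.* The linear part $L$ of $A$ extends to $Y=\overline{\operatorname{span}}(C-C)$ and satisfies (3) there. Suppose that $Lv_n\to0$ for unit vectors $v_n\in Y$ with $v_n\rightharpoonup v$. We claim that $Lk_n\to0$ for some weakly null sequence of unit vectors $k_n\in Y$.

If $v=0$, take $k_n=v_n$. Otherwise $Lv=0$, and we let $(k_n)$ be any weakly null sequence of unit vectors in $Y$. Since $Lk_n\rightharpoonup0$, (3) and (6) give
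$$a\|tv+k_n\|^{p-2}\|Lk_n\|^2\le\langle Lk_n,J_p(tv+k_n)\rangle\le\|L\|+o(1)$$
for every $t$. Letting $t\to\infty$ proves the claim.

Now $z_n=Rk_n$ satisfies (9) for $L$, with $x=b=0$. As in (12), this forces $L=0$, a contradiction. The last assertion follows from (1). $\square$

## 4. APPLICATION TO $\ell_p$ SPACES

The space $\ell_p$, $1<p<\infty$, has a weakly continuous duality map with exponent $p$. We show that each restriction in the preceding convergence results is needed there.

**Theorem 9.** *Let $1<p<\infty$. For each of the following descriptions there are a nonexpansive map $S$ with $S0=0$ and a point $x_0$ such that $(S_\lambda^nx_0)$ fails to converge in norm for every $\lambda\in(0,1]$.*

(i) *$S:\ell_p\to\ell_p$, and $I-S$ is inverse strongly accretive of order $\max\{p,2\}$.*

(ii) *$p>2$, and $S$ is a strict pseudocontraction of the closed unit ball of $\ell_p$.*

(iii) *$Sx=Q(x-b)$, where $Q$ is the sunny nonexpansive retraction onto a closed convex cone of $\ell_p$ and $b$ is a fixed vector.*

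The construction adapts the slowly turning rays used in Hilbert space in [7] and [8]. We need two elementary lemmas.

**Lemma 6.** *Let $S$ be a nonexpansive self-map of a convex set containing $P$ and $P'$, and put $\xi(\sigma)=P'+\sigma(P-P')$. Let $0<\tau_0\le\eta<1$ and $\theta\ge0$. Suppose that for each $\sigma\in[\eta,1]$ there is $\tau\in[\tau_0,\eta]$ with*
$$\|S\xi(\sigma)-\xi(\sigma-\tau)\|\le\theta\tau.$$
*Then for each $\lambda\in(0,1]$ there is $n\ge1$ with $\|S_\lambda^nP-P'\|\le\theta+\eta\|P-P'\|$.*

*Proof.* We have $\|S_\lambda\xi(\sigma)-\xi(\sigma-\lambda\tau)\|\le\theta\lambda\tau$. Starting from $\sigma=1$, replace $\sigma$ by $\sigma-\lambda\tau$ until $\sigma\in[0,\eta)$. This takes finitely many steps. Since $S_\lambda$ is nonexpansive, the errors at most add, and their sum is at most $\theta$. $\square$

**Lemma 7.** *Let $p>2$ and $c,M>0$. For every sufficiently small $\nu>0$ the following holds. Let $B$ be a locally Lipschitz map on a convex subset of $\ell_p$, and let $M'>0$. Suppose that along every segment with unit direction $e$, at almost every point, the derivative $\dot B$ satisfies*
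$$\langle\dot B,Je\rangle\ge r^{2p-2}(c\sigma^p+\nu-M\nu\sigma),\qquad\|\dot B\|\le M'r^{p-1}(1+\sigma)\tag{13}$$
*for some $r,\sigma\ge0$ depending on the point and on $e$. Then $B$ is inverse strongly accretive.*

*Proof.* If $\sigma\le1/(2M)$, then $M\nu\sigma\le\nu/2$. If $\sigma\ge1/(2M)$ and $\nu$ is small, then $M\nu\sigma\le c\sigma^p/2$. So the bracket in (13) is at least $c'(1+\sigma)^2$ for some $c'>0$, and $\langle\dot B,Je\rangle\ge a\|\dot B\|^2$ with $a=c'/M'^2$. Integrating along the segment and using the Cauchy–Schwarz inequality gives (3). $\square$

*Proof of Theorem 9.* **Step 1: a polygonal path.** Put $v_0=e_1$. In stage $k=1,2,\dots$ we list finitely many unit vectors
$$v_j=s_je_k+t_je_{k+1},\qquad s_j\ge0,\quad t_j>0,$$
with $t_j$ strictly increasing to $1$. The index $j$ runs on consecutively through the stages, and $k=k(j)$ denotes the stage of $j$. Define
$$L_j(x)=t_jx_k-s_jx_{k+1},\qquad w_j=t_j^{p-1}e_k-s_j^{p-1}e_{k+1}.$$
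Then $L_j(w_j)=1$ and $\|w_j\|\le2$. The linear map $x\mapsto x-L_j(x)w_j$ acts as $x\mapsto\langle x,Jv_j\rangle v_j$ on $\operatorname{span}\{e_k,e_{k+1}\}$ and leaves the other coordinates unchanged, so it has norm one. Differentiating along segments shows that
$$Q_jx=x-L_j(x)_+w_j$$
is a nonexpansive retraction onto the half-space $\{L_j\le0\}$.

Let $P_0=e_1$ and $P_j=Q_jP_{j-1}$. Then $P_j=r_jv_j$, where $r_0=1$ and $r_j=r_{j-1}\langle v_{j-1},Jv_j\rangle$. Also $P_{j-1}-P_j=h_jw_j$, where
$$0<h_j=L_j(P_{j-1})\le\min\{1,\|v_j-v_{j-1}\|_1\}.$$
In each stage $\sum\|v_j-v_{j-1}\|_1=2$. Moreover,
$$1-\langle v_{j-1},Jv_j\rangle\le\|v_j-v_{j-1}\|\,\|Jv_j-Jv_{j-1}\|.$$
By taking the subdivisions fine enough, we can therefore arrange that $r_j\ge\frac34$ for all $j$. The last points of the stages are then at mutual distance at least $\frac34$. On the segment $[P_{j-1},P_j]$ we have
$$L_i\le0\ \text{ for }i<j,\qquad L_i\ge0\ \text{ for }i\ge j.\tag{14}$$

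Fix $\eta_j>0$ with $\sum\eta_j\le\frac1{100}$. In each case below we choose weights $\epsilon_j>0$ so that $\epsilon_j$ and $\epsilon_j^{-1}\sum_{i>j}\epsilon_i$ lie below prescribed positive bounds that do not depend on the weights. We call this *rapid decrease*. We then apply Lemma 6 to the $j$th segment, with $\eta=\eta_j$ and $\theta=\theta_j$, in such a way that the resulting errors have sum less than $\frac14$.

Since $S_\lambda$ is nonexpansive, the orbit of the first vertex then passes within $\frac14$ of every vertex, at increasing times. Hence it is not a Cauchy sequence.

**Step 2: case (i).** Put
$$Sx=x-\sum_j\epsilon_jL_j(x)_+w_j,\qquad\sum_j\epsilon_j\le1.$$
This is a convex combination of $I$ and the $Q_j$, so it is nonexpansive. By Lemma 1(c), $I-S$ is inverse strongly accretive of order $\max\{p,2\}$.

On the $j$th segment, $L_j(\xi(\sigma))=\sigma h_j$. With $\tau=\epsilon_j\sigma$, (14) gives
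$$\|S\xi(\sigma)-\xi(\sigma-\tau)\|\le4\sum_{i>j}\epsilon_i.$$
Under rapid decrease, Lemma 6 applies with $\theta_j=\eta_j$.

**Step 3: case (ii).** On the unit ball define
$$B_jx=L_j(x)_+^{p-1}w_j+\nu_jL_j(x)_+^{2p-2}x.$$
Let $e$ be a unit direction and $r=L_j(x)_+\le2$. If $r=0$, then $\dot B_j=0$. If $r>0$, then
$$\dot B_j=(p-1)r^{p-2}L_j(e)w_j+\nu_jr^{2p-2}e+(2p-2)\nu_jr^{2p-3}L_j(e)x.$$
The scalar inequality $(s-t)(\psi(s)-\psi(t))\ge2^{2-p}|s-t|^p$ gives $L_j(e)\langle w_j,Je\rangle\ge2^{2-p}|L_j(e)|^p$. So (13) holds with $\sigma=|L_j(e)|/r$, $c=2^{2-p}$ and $M=2p-2$. Choose $\nu_j\le\eta_j$ so small that $B_j$ is $a_j$-inverse strongly accretive for some $a_j>0$.

Let $A=\sum_j\epsilon_jB_j$, where $\sum_j\epsilon_j/a_j\le2/d_2$. By the Cauchy–Schwarz inequality, $A$ is $(d_2/2)$-inverse strongly accretive. By (1), $S=I-A$ is nonexpansive. It fixes $0$, so it is a strict pseudocontraction of the ball.

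On the $j$th segment take $\tau=\epsilon_j\sigma^{p-1}h_j^{p-2}$. By (14),
$$\|S\xi(\sigma)-\xi(\sigma-\tau)\|\le\nu_j\tau+\sum_{i>j}\epsilon_i\|B_i\xi(\sigma)\|.$$
The $B_i$ are uniformly bounded. Under rapid decrease, Lemma 6 applies with $\theta_j=2\eta_j$.

**Step 4: case (iii).** We work in $\ell_p\oplus_p\ell_p$, which is isometric to $\ell_p$. Fix $\kappa_j>0$ with $\sum\kappa_j\le\frac1{100}$, and put
$$C=\{(x,y):\ \kappa_jt_jx_k\le y_j\ \text{ and }\ \kappa_js_jx_{k+1}\le y_j\ \text{ for all }j\},\qquad k=k(j).$$
Each constraint defines a half-space of the kind treated in Step 1. By Lemma 1(d), there is a sunny nonexpansive retraction $Q$ onto $C$. Associate with the two constraints of index $j$ the vectors
$$n_j^1=\big((\kappa_jt_j)^{p-1}e_k,\,-e_j\big),\qquad n_j^2=\big((\kappa_js_j)^{p-1}e_{k+1},\,-e_j\big).$$
If a constraint holds with equality at $\xi\in C$, then its vector $n$ satisfies $\langle n,J_p(\zeta-\xi)\rangle\le0$ for all $\zeta\in C$, because $\psi$ is increasing. By (2), $Q(\xi+n)=\xi$ for every absolutely convergent nonnegative combination $n$ of such vectors.

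Assume that $\sum\epsilon_j\kappa_j^{1-p}<\infty$, and put
$$b=-\sum_j\epsilon_j\kappa_j^{1-p}n_j^2,\qquad S\xi=Q(\xi-b).$$
All constraints are equalities at $0$, so $S0=0$. Lift the path to $C$ by setting $\hat x=(x,Y(x))$, where
$$Y_i(x)=\kappa_i\max\{t_ix_{k(i)},\,s_ix_{k(i)+1}\}.$$
By (14), $Y$ is affine on each segment. On the lifted $j$th segment, the first constraint is an equality for $i\ge j$, and the second is an equality for $i<j$. Since $n_i^1-n_i^2=\kappa_i^{p-1}(w_i,0)$, we obtain
$$\hat x=Q\Big(\hat x-b+\sum_{i\ge j}\epsilon_i(w_i,0)\Big)\qquad(x\in[P_{j-1},P_j]).$$
Take $\tau=\epsilon_j/h_j$ and apply this identity at $x=\xi(\sigma-\tau)$. As $Q$ is nonexpansive,
$$\big\|S\widehat{\xi(\sigma)}-\widehat{\xi(\sigma-\tau)}\big\|\le\tau\|Y(P_{j-1})-Y(P_j)\|+2\sum_{i>j}\epsilon_i.$$
Under rapid decrease, Lemma 6 applies to the lifted segment with $\theta_j=\|Y(P_{j-1})-Y(P_j)\|+\eta_j$.

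Each coordinate of $x$ changes in at most two stages, so its total variation along the path is at most $4$. Therefore
$$\sum_j\|Y(P_{j-1})-Y(P_j)\|\le8\sum_i\kappa_i\le\frac{8}{100}.$$
In all three cases the segments have length at most $3$, so the total error is less than $\frac14$. This completes the proof. $\square$

In case (iii), the iteration with $0<\lambda<1$ is exactly (4) for the constant operator $A\equiv b$, and $0\in VI(C,A)$. Case (i) yields an exact criterion.

**Corollary 10.** *Let $1<p<\infty$, $q\ge2$ and $0<\lambda<1$. The following are equivalent.*

(a) *For every nonexpansive $S:\ell_p\to\ell_p$ with a fixed point such that $I-S$ is inverse strongly accretive of order $q$, all the orbits of $S_\lambda$ converge in norm.*

(b) *$q<p$.*

*In particular, for the usual order $q=2$, statement* (a) *holds exactly when $p>2$.*

*Proof.* Let $q<p$. If $I-S$ is constant, then $S=I$. Otherwise $I-S$ is proper on bounded sets by Theorem 4, and we conclude as in Corollary 3.

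If $q\ge p$, use Theorem 9(i). An operator that is inverse strongly accretive of some order is Lipschitz, and therefore is inverse strongly accretive of every larger order. $\square$

**Remark.** The compactness in Theorem 4 cannot in general be improved to uniqueness, or even to finite dimensionality of the solution set. Let $2<p<3$, and let $\omega\in\ell_p$ be a unit vector with positive coordinates. Define
$$(Kx)_i=\operatorname{sgn}(x_i)(|x_i|-\omega_i)_+,\qquad r=\min\{\|Kx\|,1\},\qquad Ax=r^{p-2}Kx+\nu r^{2p-2}x.$$
The zero set of $A$ is the infinite-dimensional cube $\{x:|x_i|\le\omega_i\text{ for all }i\}$.

Along a line with unit direction $e$, the derivative of $K$ is almost everywhere the restriction $h$ of $e$ to the support of $Kx$. Where $0<r<1$, we have
$$|\dot r|\le\|h\|,\qquad\langle h,Je\rangle=\|h\|^p,\qquad|\langle Kx,Je\rangle|\le r\|h\|^{p-1},\qquad\|x\|\le2.$$
These estimates give (13) with $\sigma=\|h\|/r$, $c=3-p$ and $M=4(p-1)$. Almost everywhere on $\{r=1\}$ we have $\dot A=h+\nu e$, and almost everywhere on $\{r=0\}$ we have $\dot A=0$, so (13) holds there too. By Lemma 7, $A$ is inverse strongly accretive on all of $\ell_p$ when $\nu>0$ is small. Corollary 6 applies to this operator, although it is not uniformly accretive.
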